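# A SHARP LOWER BOUND FOR TRANSPOSE-FREE EXTENSIONS OF GMRES TO SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breakdown-free GMRES continues after a breakdown from a new starting vector. We ask how efficient any such continuation can be when the transpose is unavailable and only matrix-vector products are counted. Call a system easy if a randomized method tailored to it reaches a prescribed accuracy with $k$ products in every orthonormal coordinate system. We show that, in exact arithmetic, $k^2/2+O(k)$ products are necessary and sufficient for a single method to handle all easy systems at every accuracy. The lower bound holds for consistent overdetermined systems with orthonormal columns, padded with zero columns. It persists, with $1/12$ in place of $1/2$, when the tailored methods must tolerate inverse-polynomial errors in their products.

**Key words.** GMRES, singular matrix, breakdown, transpose-free method, matrix-vector complexity

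**AMS subject classifications.** 65F10, 65F20, 68Q17

**1. Introduction.** The GMRES method [13] seeks an approximate solution of

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1.1}$$

in the Krylov subspaces $\mathcal K_j(A,b):=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. We take $\|b\|=1$, where $\|\cdot\|$ is the Euclidean or spectral norm, and write $\mathcal N(A)$ for the null space of $A$.

For singular $A$, these subspaces may stop growing before they contain a solution [2]. Reichel and Ye [12] call this a hard breakdown. Their breakdown-free method, BFGMRES, recovers by switching to a new starting vector. If this vector is random, then $A^T$ is not needed, and the method can be applied to zero-padded rectangular systems for which only forward products are available. There is much freedom in when to switch and in how to continue. We determine how much can be gained from this freedom, or by any other transpose-free means, relative to the best method for the system at hand.

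A *$q$-product method* receives $b$ and chooses vectors $v_1,\dots,v_q$ in turn. It is told $Av_j$ after each choice, and it returns $x=v_{q+1}$. Each $v_j$ may be any measurable function of $b$, the earlier products, and a random seed. Arithmetic is exact. We call $v_j$, $1\le j\le q+1$, *new* if it lies outside

$$\mathcal L_j:=\operatorname{span}\{b,\ v_i,\ Av_i:\ i<j\}.$$

Thus GMRES uses no new vectors, and BFGMRES uses one for each additional starting vector.

A single system admits no lower bound, since its solution can be built into the method. The classical remedy [15] is to require orthogonal invariance. The *orbit* of (1.1) is the set of systems $(UAU^T,Ub)$ with $U$ orthogonal. For $0<\varepsilon<1$, a method *$\varepsilon$-solves* a system if $\|b-Ax\|\le\varepsilon$ with probability at least $1-\varepsilon$. The system is *$(k,\varepsilon)$-easy* if one $k$-product method, which we call *tailored*, $\varepsilon$-solves every system in its orbit. It is *$(k,s,\varepsilon)$-easy* if this method uses at most $s$ new vectors.

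Let $\Phi(k)$ be the smallest $q$ such that, for every $n$ and $\varepsilon$, a single $q$-product method $\varepsilon$-solves all $(k,\varepsilon)$-easy systems of order $n$. Define $\Phi(k,s)$ likewise. Our main result is that, for $k\ge4$,

$$\frac{(k-2)(k-3)}2-1\ \le\ \Phi(k)\ \le\ \frac{(k+1)(k+4)}2. \tag{1.2}$$

More generally, $\Phi(k,s)=sk-s^2/2+O(k)$ for $1\le s\le k-3$.

The deterministic theory is very different. Following Traub and Woźniakowski [15], Chou [5] and Nemirovsky [11] showed that Krylov subspace methods are optimal among deterministic methods, within a factor of about two, on orthogonally invariant classes of symmetric matrices. A constant-factor analogue for deterministic methods that may use $A^T$, on classes invariant under independent left and right rotations, is given in [8, Theorem 4.4].

Lower bounds for transpose-free methods appear in [3, 7, 9]. They concern the worst case over a class of matrices and do not separate general methods from tailored ones. Chewi et al. [4] simulate $k$ adaptive products by $O(k^2)$ block Krylov products; see also Shamir [14]. The upper bound in (1.2) is an adaptation of their argument. Our contribution is the lower bound. For nonsymmetric matrices it shows that the quadratic loss, including its leading constant, is unavoidable. We know of no earlier superlinear lower bound for $\Phi$.

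Section 2 proves the upper bound. Section 3 constructs the systems for the lower bound, first with exact and then with inexact products. Section 4 draws consequences for BFGMRES.

We remark that the tailored methods below serve as benchmarks and are not practical solvers. Our matrices are nonsymmetric with nullity $n/2$, and we make no claim about lower bounds for symmetric matrices or small nullity. The variant of BFGMRES whose starting vectors involve $A^T$ lies outside our model.

**2. An upper bound.** Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $0\le s\le\infty$. Define

$$\mathcal S_j:=\mathcal K_j(A,b)+\sum_{i=1}^{\min(j,s)}\mathcal K_{j+1-i}(A,g_i),\qquad \Delta(j,s):=\sum_{t=1}^j\min(t,s).$$

Then $\dim\mathcal S_j\le j+\Delta(j,s)$. The following algorithm minimizes the residual over $\mathcal S_j$. Like the Lanczos variant in [16], it keeps expanding the old Krylov subspaces after adding a new one. Block methods for a single right-hand side have also been used for other purposes; see, e.g., [1].

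ALGORITHM 1 (staircase GMRES). Start with an empty basis. For $j=1,2,\dots$:

1. Take as candidates the products computed in stage $j-1$ (or $b$ if $j=1$), together with $g_j$ if $j\le s$.
2. Orthogonalize each candidate in turn against the basis. Discard it if it vanishes; otherwise normalize it and append it.
3. Multiply the appended vectors by $A$.
4. Let $x_j$ minimize $\|b-Ax\|$ over the span of the basis.

By induction, the basis spans $\mathcal S_j$ after stage $j$, at a total cost of $\dim\mathcal S_j$ products. For $s=\infty$ the algorithm almost surely reaches a least-squares solution of any system, since $g_1,\dots,g_n\in\mathcal S_n$.

**THEOREM 2.1.** *Suppose that a $k$-product method with at most $s$ new vectors attains a residual norm at most $\rho$, with probability at least $p$, on every system in the orbit of (1.1). Then Algorithm 1 gives $\|b-Ax_{k+1}\|\le\rho$ with probability at least $p$, using at most $k+1+\Delta(k+1,s)$ products.*

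*Proof.* We argue as in [4] and [14, Lemma 4]. Run the method on $(UAU^T,Ub)$, with $U$ Haar distributed and independent of the seed. Put $w_j:=U^Tv_j$ and

$$\mathcal W_j:=U^T\mathcal L_j=\operatorname{span}\{b,w_i,Aw_i:i<j\}.$$

We generate $U$ one direction at a time, beginning with $Ub$. Given the restriction of $U$ to the directions treated so far, its restriction to their complement is a uniformly distributed isometry onto the complement of their image.

When $v_j$ is chosen, $U$ has been generated on $\mathcal W_j$. If $v_j$ is not new, then $w_j\in\mathcal W_j$. Suppose that it is the $i$th new vector, so that $i\le\min(j,s)$. Then $U^T$ maps its normalized component orthogonal to $\mathcal L_j$ to a uniformly distributed unit vector in $\mathcal W_j^\perp$. We generate this vector as the normalized projection of $g_i$, which has not been used before. Thus $w_j\in\mathcal W_j+\operatorname{span}\{g_i\}$. We then generate $UAw_j$, using independent randomness if necessary.

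Since $\mathcal S_j+A\mathcal S_j\subset\mathcal S_{j+1}$, induction gives $\mathcal W_j\subset\mathcal S_j$ and $w_j\in\mathcal S_j$. The residual norm of the method is $\|b-Aw_{k+1}\|$, which is therefore at least $\|b-Ax_{k+1}\|$. $\square$

**3. Lower bounds.** We hide the solution in a subspace $\mathcal Y$ of dimension $N$. A method that does not know its coordinates in $\mathcal Y$ needs about $N$ products. A tailored method knows these coordinates, but not the basis to which they refer. The main task is to design a matrix for which any prescribed vector of $\mathcal Y$ can nevertheless be assembled with about $\sqrt{2N}$ products.

**3.1. Padded matrices with orthonormal columns.** Let $M\in\mathbb R^{\ell\times\ell}$, and let $\mathcal Y\subset\mathcal N(M)$ be a subspace of dimension $N$. Let $h\perp\mathcal Y$ have norm $\delta<1$, and choose $\omega>0$ with $\omega\|M\|\le1$. Using the device of Halmos and McLaughlin [10], put

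$$D:=(I-\omega^2M^TM)^{1/2},\qquad \tilde A:=\begin{bmatrix}\omega M\\ D\end{bmatrix},\qquad A:=[\tilde A,\ 0]\in\mathbb R^{2\ell\times2\ell}. \tag{3.1}$$

Then $\tilde A^T\tilde A=I$. Throughout this section, $y$ ranges over the vectors of $\mathcal Y$ with $\|y\|^2=1-\delta^2$, and

$$b_y:=\tilde A(y+h).$$

The system $(A,b_y)$ is consistent and $\|b_y\|=1$. It is solved by the single transposed product $A^Tb_y$.

Write $\bar v$ for the leading $\ell$ entries of $v\in\mathbb R^{2\ell}$, and let $\hat A:=\omega^{-1}A$. Then

$$Av=\tilde A\bar v,\qquad \overline{\hat Av}=M\bar v,\qquad \|b_y-Ax\|=\|y+h-\bar x\|. \tag{3.2}$$

For $0\le q\le N-2$, let $B_q$ denote the squared distance from a fixed unit vector in $\mathbb R^N$ to a uniformly distributed subspace of dimension $q+1$. It is positive almost surely and has mean $1-(q+1)/N$. The next lemma uses the hidden Haar argument of [7, section 3].

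**LEMMA 3.1.** *There is a random system, always in the orbit of some $(A,b_y)$, on which the residual $r$ of every $q$-product method with $q\le N-2$ satisfies*

$$\|r\|^2\ge(1-\delta^2)B, \tag{3.3}$$

*where $B$ is distributed as $B_q$.*

*Proof.* The symmetric matrix $D$ is the identity on $\mathcal Y$, and so it preserves $\mathcal Y^\perp$. Let $S$ be Haar orthogonal on $\mathcal Y$ and the identity on $\mathcal Y^\perp$. Fix an admissible $y_0$, and put $y:=S^Ty_0$ and $U:=\operatorname{diag}(I,S)$. Then $Ub_y=b_{y_0}$ does not depend on $S$. If $P$ is the orthogonal projector onto $\mathcal Y$, then

$$UAU^Tv=\begin{bmatrix}\omega M\bar v\\ SP\bar v+D(I-P)\bar v\end{bmatrix}.$$

Thus a product depends on $S$ only through $SP\bar v$, and $\|r\|\ge\|y_0-SP\bar v_{q+1}\|$.

Choose orthonormal $u_1,\dots,u_{q+1}\in\mathcal Y$ successively, so that $P\bar v_j\in\operatorname{span}\{u_1,\dots,u_j\}$ and $u_j$ depends only on the seed and $Su_1,\dots,Su_{j-1}$. Given these data, $Su_j$ is a uniformly distributed unit vector of $\mathcal Y$ orthogonal to $Su_1,\dots,Su_{j-1}$. Hence $\operatorname{span}\{Su_1,\dots,Su_{q+1}\}$ is uniformly distributed. It contains $SP\bar v_{q+1}$, which gives (3.3). $\square$

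**3.2. A shift register.** Fix positive integers $m$, $s$, and $d_1,\dots,d_m\le s$. Partition $w\in\mathbb R^\ell$ as

$$w=(z,\ \eta,\ \xi_1,\dots,\xi_{m+2},\ \zeta).$$

Here $z=z(w)$ and the $\xi_i$ lie in $\mathbb R^s$, the block $\eta$ lies in a space $\mathcal H$ specified later, and $\zeta$ lies in $\mathcal Y:=\mathbb R^{d_1}\oplus\dots\oplus\mathbb R^{d_m}$. We regard $\mathcal H$ and $\mathcal Y$ as subspaces of $\mathbb R^\ell$.

Let $P_t:\mathbb R^s\to\mathcal Y$ copy the first $d_t$ entries of a vector into the $t$th summand, and put $P_0:=P_{-1}:=0$. Define

$$Mw:=\Bigl(0,\ \ Kz+J\eta,\ \ \beta\Lambda z+\xi_{m+2},\ \xi_1,\dots,\xi_{m+1},\ \ \beta\sum_{t=1}^mP_t\xi_{m+1-t}\Bigr). \tag{3.4}$$

Then $\mathcal Y\subset\mathcal N(M)$. The matrix feeds $z$ into a cyclic shift register and copies the register into $\mathcal Y$. The block $\eta$ will let a tailored method find out what it is feeding in.

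**LEMMA 3.2.** *Let $\beta\ge1$ and $\|\Lambda\|\le1$. Assume that either $J=0$ or $\|J\|,\|K\|\le1$. Then, for all $w$ and $-1\le t\le m$,*

$$\bigl\|\beta^{-2}M^{m+2-t}w-P_t\Lambda z(w)\bigr\|\le5\|w\|/\beta. \tag{3.5}$$

*Proof.* Put $j:=m+2-t$, so that $2\le j\le m+3$. The $z$-block of $M^jw$ vanishes. Its $\eta$-block is $J^{j-1}Kz+J^j\eta$, of norm at most $2\|w\|$.

The register of $M^{j-1}w$ is a cyclic shift of that of $w$, plus $\beta\Lambda z$ in position $m+1-t$. Therefore the register of $M^jw$ has norm at most $(\beta+1)\|w\|$, and its $\zeta$-block differs from $\beta^2P_t\Lambda z$ by at most $\beta\|w\|$. Finally, $2\beta+3\le5\beta$. $\square$

**3.3. Exact products.** To obtain the constant $1/2$, each product must load the register and, at the same time, identify one more coordinate direction of $z$.

**THEOREM 3.3.** *Let $1\le s\le k-3$, $0<\varepsilon<1$, and $N:=\Delta(k-3,s)$. There is a matrix $A$ of the form (3.1), of order $2(k+1)s+2N$ and index at most three, with $\dim\mathcal Y=N$ and $\delta=\varepsilon/2$, for which the following hold.*

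(i) *Every system $(A,b_y)$ is $(k,s,\varepsilon)$-easy, and GMRES has a hard breakdown on it at the first step.*

(ii) *For every $q$-product method with $q\le N-2$, there is a system in the orbit of some $(A,b_y)$ on which its residual satisfies*

$$\mathbb E\|r\|^2\ge\Bigl(1-\frac{\varepsilon^2}4\Bigr)\Bigl(1-\frac{q+1}N\Bigr).$$

*Proof.* Let $m:=k-3$, $d_t:=\min(t,s)$, and $\mathcal H:=\mathbb R^s$. In (3.4) and (3.1) take

$$\Lambda:=\operatorname{diag}(1,\theta,\dots,\theta^{s-1}),\quad K:=\alpha\Lambda,\quad J:=0,\quad h:=\frac{\delta}{\sqrt s}(1,\dots,1)^T\in\mathcal H,\quad\omega:=\frac1{\|M\|}.$$

The parameters $0<\theta<1$, $\beta\ge1$, and $\alpha>0$ will be chosen in this order. Part (ii) follows from Lemma 3.1 by averaging.

Since $M(y+h)=0$, we have $Ab_y=0$, and GMRES breaks down at once. For $j\ge2$, the vector $M^jw$ vanishes exactly when the register of $Mw$ does. Since $\hat A^{j+1}v=\omega^{-1}\tilde AM^j\bar v$, the index of $A$ is at most three.

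It remains to construct the tailored method. It will use only $b$, standard Gaussian vectors, products with $A$, inner products, and linear combinations. Its residual norm therefore has the same distribution on all systems in an orbit, and it suffices to analyze it on $(A,b_y)$.

*The method.* Let $y_{t,i}$ be entry $i$ of block $t$ of $y$. Draw independent standard Gaussian vectors $g_1,\dots,g_s$, and put $g_j:=0$ for $j>s$. Compute

$$v_1:=f_1,\qquad v_j:=\hat Av_{j-1}+f_j\quad(2\le j\le m+3),\qquad x:=\beta^{-2}\hat Av_{m+3},$$

where $f_{m+3}:=0$ and

$$f_j:=\theta g_j+\sum_{i=1}^{d_{j-2}}y_{j-2,i}\,a_i,\qquad1\le j\le m+2. \tag{3.6}$$

The sum is empty for $j\le2$. This takes $m+3=k$ products.

The vector $a_i\in\operatorname{span}\{g_1,\dots,g_i\}$, $1\le i\le s$, is first needed in $f_{i+2}$. It is computed as follows once $Av_{i+1}$ is known. By (3.6), $[f_1,\dots,f_i]=[g_1,\dots,g_i]T_i$, where $T_i$ is a known upper triangular matrix with diagonal entries $\theta$. Inverting $T_i$ gives coefficients with $g_i=\sum_{j\le i}c_{ji}f_j$. Put

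$$p_i:=\alpha^{-1}\sum_{j\le i}c_{ji}Av_{j+1}.$$

Let $\sum_{j\le i}\gamma_{ji}p_j$ be the $i$th orthonormal Gram–Schmidt vector of $p_1,\dots,p_i$, with the sign that makes its inner product with $b_y$ positive. Set

$$a_i:=\sum_{j\le i}\gamma_{ji}g_j.$$

If this prescription is undefined, set all $\gamma_{ji}:=0$. Since $f_1,\dots,f_{j-1}$, and hence $g_1,\dots,g_{j-1}$, belong to $\mathcal L_j$, only $v_1,\dots,v_s$ can be new.

*The effect of the grading.* Almost surely, the Gaussian matrix $\Gamma:=[z(\bar g_1),\dots,z(\bar g_s)]$ factors as $LR$, with $L$ unit lower triangular and $R$ nonsingular upper triangular. Then

$$\Lambda\Gamma=(\Lambda L\Lambda^{-1})(\Lambda R),\qquad(\Lambda L\Lambda^{-1})_{ij}=\theta^{i-j}L_{ij}.$$

Let $u_1,\dots,u_s$ be the orthonormal Gram–Schmidt vectors of the columns of $\Lambda L\Lambda^{-1}$. Up to sign, they are also those of $\Lambda\Gamma$. As $\theta\to0$, we have $\Lambda L\Lambda^{-1}\to I$, so $u_i$ tends to the axis vector $e_i$.

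Let $\mathcal E$ be the event that the factorization exists and the entries of each $u_i$ have a positive sum. Its probability tends to one as $\theta\to0$. Define

$$a_i^\infty:=[g_1,\dots,g_s](\Lambda\Gamma)^{-1}u_i.$$

These vectors do not depend on $\alpha$, $\beta$, or $y$, and they satisfy $\Lambda z(\bar a_i^\infty)=u_i$.

*The limit $\alpha\to\infty$.* Fix $\theta$, $\beta$, and an outcome in $\mathcal E$. We show by induction on $i$ that, uniformly in $y$, we have $\tilde A^Tp_i\to\Lambda\Gamma e_i\in\mathcal H$, and the $\gamma_{ji}$ tend to the entries of $(\Lambda\Gamma)^{-1}u_i$. In particular, $a_i\to a_i^\infty$.

Write $M=M_0+\alpha M_1$, where $M_1w:=\Lambda z(w)\in\mathcal H$ and $M_0$ does not depend on $\alpha$. By (3.4), $M_0M_1=M_1M_0=M_1^2=0$. Hence (3.2) gives

$$\bar v_{j+1}=\alpha M_1\bar f_j+\sum_{l=1}^{j+1}M_0^{\,j+1-l}\bar f_l,$$

and therefore

$$\tilde A^Tp_i=M_1\bar g_i+\alpha^{-1}\sum_{j\le i}c_{ji}\sum_{l=1}^{j+1}M_0^{\,j+1-l}\bar f_l. \tag{3.7}$$

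The matrix $T_i$ and the vectors $f_1,\dots,f_{i+1}$ involve only the coefficients of $a_1,\dots,a_{i-1}$. By the induction hypothesis they remain bounded, uniformly in $y$. So do the $c_{ji}$, because the diagonal of $T_i$ is fixed. Thus (3.7) tends uniformly to $M_1\bar g_i=\Lambda\Gamma e_i$.

The $p_j$ lie in the range of the isometry $\tilde A$, so their Gram–Schmidt coefficients are those of the vectors $\tilde A^Tp_j$. These coefficients are continuous at linearly independent vectors. The sign is decided by the inner product with $\tilde A^Tb_y=y+h$. For $u_i\in\mathcal H$ this inner product is $h^Tu_i$, which is positive and independent of $y$. The sign rule thus selects $u_i$ in the limit, which completes the induction.

*The error.* We have $\bar x=\beta^{-2}\sum_{t=-1}^mM^{m+2-t}\bar f_{t+2}$. Lemma 3.2 yields

$$\|\bar x-y\|\le\sum_{t=1}^m\Bigl\|\Lambda z(\bar f_{t+2})-\sum_{i=1}^{d_t}y_{t,i}e_i\Bigr\|+\frac5\beta\sum_{j=1}^{m+2}\|f_j\|.$$

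Using (3.6) and $|y_{t,i}|\le1$, we obtain on $\mathcal E$

$$\limsup_{\alpha\to\infty}\ \sup_y\|\bar x-y\|\le\sum_{i=1}^s\bigl(\theta\|g_i\|+m\|u_i-e_i\|\bigr)+\frac5\beta\sum_{i=1}^s\bigl(\theta\|g_i\|+m\|a_i^\infty\|\bigr).$$

Choose $\theta$ so small that, with probability at least $1-\varepsilon/3$, the event $\mathcal E$ holds and the first term is at most $\varepsilon/8$. Then choose $\beta$ so large that, with probability at least $1-2\varepsilon/3$, these conditions hold and the second term is also at most $\varepsilon/8$.

For sufficiently large $\alpha$, it follows that $\sup_y\|\bar x-y\|\le\varepsilon/2$ with probability at least $1-\varepsilon$. By (3.2), the residual norm is then at most $\varepsilon/2+\|h\|=\varepsilon$. $\square$

**COROLLARY 3.4.** *For $1\le s\le k-3$,*

$$\Delta(k-3,s)-1\le\Phi(k,s)\le\Delta(k+1,s)+k+1.$$

*Moreover, (1.2) holds.*

*Proof.* The upper bounds follow from Theorem 2.1, with $s=k+1$ for (1.2). Let $q\le N-2$, and suppose that a $q$-product method $\varepsilon$-solves all systems in the orbits of Theorem 3.3. Since $1-\delta^2\ge3/4$, Lemma 3.1 gives $\mathbb P(B_q\le4\varepsilon^2/3)\ge1-\varepsilon$. This is false for small $\varepsilon$. Taking $s=k-3$ gives the lower bound in (1.2). $\square$

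For $s=k-3$ the matrix has order $n=3k(k-3)$. Tailored methods then need about $\sqrt{n/3}$ products, while at high accuracy a general method needs about $n/6$ or more. This is so even if it knows $A$ up to orthogonal similarity.

We remark that randomization is essential for the tailored methods. A deterministic $q$-product method that is answered with zero vectors produces $q+1$ fixed vectors. If $q\le\ell-2$, then there is an orthogonal $U$ that fixes $b_y$ and places all of them in $\mathcal N(UAU^T)$. On that system the residual norm is one.

The lower bound is affected little if the best of exponentially many methods may be selected in hindsight.

**COROLLARY 3.5.** *In the setting of Theorem 3.3, let $q\le N-2$. Consider any list of at most $2^N$ $q$-product methods, which may share their seed. There is a $(k,s,\varepsilon)$-easy system on which the probability that some method on the list attains $\|r\|\le\varepsilon$ is at most $4^N\varepsilon^{N-q-1}$.*

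*Proof.* Put $d:=N-q-1$. Then $B_q$ is distributed as the squared length of the projection of a uniformly distributed unit vector in $\mathbb R^N$ onto $d$ coordinates. By [6, Lemma 2.2],

$$\mathbb P(B_q\le\lambda d/N)\le(\lambda e^{1-\lambda})^{d/2},\qquad0<\lambda<1.$$

Hence $\mathbb P(B_q\le\tau)\le(e\tau N/d)^{d/2}\le e^{N/2}\tau^{d/2}$ for all $\tau>0$. Take $\tau=4\varepsilon^2/3$, apply Lemma 3.1 to each method, and add the probabilities. Since $2\sqrt{4e/3}<4$, the bound holds for the random system of that lemma, and so for one of its realizations. $\square$

**3.4. Inexact products.** The method in Theorem 3.3 relies on extreme scaling. The following result shows that the quadratic gap does not.

**THEOREM 3.6.** *There is an absolute constant $C$ with the following property. Let $k$ be a positive multiple of six, and let $0<\varepsilon<1$. There is a matrix (3.1) of order $O(k^2)$, with $N=k^2/12$ and $\delta=\varepsilon/2$, such that for each $y$ a $k$-product method $\varepsilon$-solves every system in the orbit of $(A,b_y)$. It does so even if its product with each vector $v$ is returned with an arbitrary error of norm at most $(\varepsilon/k)^C\|v\|$, the other operations being exact. The lower bound (3.3) applies to this family even when the products are exact.*

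*Proof.* Let $s:=k/6$, $m:=3s$, $d_t:=s$, and $\Lambda:=I$. Then $N=sm=k^2/12$. Let $\mathcal H$ have the orthonormal basis $\phi_{-1},\phi_0,\dots,\phi_s$. Put

$$Ke_i:=\phi_i\ \ (1\le i\le s),\qquad J\phi_i:=\phi_{i+1}\ \ (i<s),\qquad J\phi_s:=0,\qquad h:=\delta\phi_{-1}.$$

Since $\|M\|\le5\beta$, we may take $\omega:=1/(5\beta)$. As before, it suffices to analyze the method on $(A,b_y)$.

First assume that the products are exact. Since $\bar b_y=\omega\delta\phi_0$, we obtain with $s+1$ products the vectors

$$c_i:=\delta^{-1}\hat A^{i+1}b_y=\tilde A\phi_i,\qquad0\le i\le s.$$

Draw a standard Gaussian matrix $G=[g_1,\dots,g_s]$, and compute $\hat AG$ and $\hat A^2G$ with $2s$ products. By (3.2) and (3.4), the matrix $\Gamma=[z(\bar g_1),\dots,z(\bar g_s)]$ has the computable entries

$$\Gamma_{ij}=\phi_i^TM\bar g_j-\phi_{i-1}^T\bar g_j=\omega\bigl(c_i^T\hat A^2g_j-c_{i-1}^T\hat Ag_j\bigr).$$

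Let $y_t\in\mathbb R^s$ be block $t$ of $y$. Horner's rule gives

$$x:=\beta^{-2}\sum_{t=1}^m\hat A^{m-t}(\hat A^2G)\Gamma^{-1}y_t$$

with $m-1$ further products. The total is $3s+m=k$.

By Markov's inequality, $\|G\|^2\le2ns/\varepsilon$ with probability at least $1-\varepsilon/2$. The reciprocal of the norm of each row of $\Gamma^{-1}$ is distributed as the modulus of a standard normal variable. Hence $\|\Gamma^{-1}\|\le2s^{3/2}/\varepsilon$ with probability at least $1-\varepsilon/2$. Assume that both bounds hold, and let

$$F:=(2ns/\varepsilon)^{1/2}\,2s^{3/2}/\varepsilon,\qquad\beta:=20mF/\varepsilon.$$

Then $\|G\Gamma^{-1}y_t\|\le F$, and Lemma 3.2 gives $\|\bar x-y\|\le5mF/\beta=\varepsilon/4$. The residual norm is at most $3\varepsilon/4$.

Now allow errors of norm at most $\nu\|v\|$. Call a quantity *moderate* if it is bounded by a fixed power of $k/\varepsilon$. The quantities $\beta$, $\omega^{-1}$, $\delta^{-1}$, $\|G\|$, and $\|\Gamma^{-1}\|$ are moderate. So is $\mu:=\max_{0\le j\le m}\|\hat A^j\|$, by Lemma 3.2 and the identity $\|\hat A^j\|=\omega^{-1}\|M^{j-1}\|$ for $j\ge1$.

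All products occur in recursions $v_1=f_1$, $v_{j+1}=\hat Av_j+f_{j+1}$ with at most $m$ products each. Mark perturbed quantities with a prime. Summing the propagated errors gives

$$\max_j\|v_j'-v_j\|\le k\mu\Bigl(\omega^{-1}\nu\max_j\|v_j'\|+\max_j\|f_j'-f_j\|\Bigr).$$

If $k\mu\omega^{-1}\nu\le1/2$, we may replace $v_j'$ by $v_j$ on the right at the cost of a factor two.

It follows that the errors in $c_i$, $\hat AG$, $\hat A^2G$, and $\Gamma$ are at most $\nu$ times a moderate quantity. The same holds for $\Gamma^{-1}$ once the error in $\Gamma$ is below $1/(2\|\Gamma^{-1}\|)$. It then holds for the inputs of the last recursion, and hence for $x$. For $\nu=(\varepsilon/k)^C$ with $C$ sufficiently large, both smallness conditions are met and the error in $x$ is at most $\varepsilon/4$. Since $\|A\|=1$, the residual norm is at most $\varepsilon$. $\square$

**4. Examples.** Two analytic examples relate these bounds to BFGMRES, with its starting vectors obtained by orthogonalizing Gaussian vectors.

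*Example 4.1.* Waiting for a near-breakdown can cost far more than the square in (1.2). Let $p:=\lceil2\log_2n\rceil<n/2$, and define

$$Ae_j:=2e_{j+1}\ \ (j\le p),\qquad Ae_j:=e_{j+1}\ \ (p<j<n),\qquad Ae_n:=0,\qquad b:=e_{p+1}.$$

During the first $n-p-1$ steps of GMRES, the residual norm is one and the rectangular Hessenberg matrices have orthonormal columns. The condition number test of [12, Algorithm 1] is not triggered, so BFGMRES also stagnates during these steps.

On the other hand, $A^pg_1$ is the sum of $2^p(e_1^Tg_1)b$, a vector in $A\mathcal K_{p-1}(A,b)$, and a vector of norm at most $\|g_1\|$. Algorithm 1 of section 2, with $s=\infty$, therefore gives

$$\|b-Ax_p\|\le2^{-p}\|g_1\|/|e_1^Tg_1|.$$

This is at most $1/n$ with probability tending to one, and the cost is $O(\log^2n)$ products.

*Example 4.2.* A better near-breakdown test, such as [12, (3.3)] is intended to be, cannot remove the square. In BFGMRES each product is followed by one test, in line 9 or line 19 of [12, Algorithm 1]. Prescribe the outcomes of the first $q$ tests, stop if the algorithm cannot be continued, and return a vector of minimal residual in the span of all vectors multiplied so far. This defines $2^q$ $q$-product methods that share their Gaussian vectors. Every run of BFGMRES with at most $q$ products is matched by one of them, even if its test knows $A$, $b$, and all the random vectors in advance.

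Let $N:=(k-2)(k-3)/2$ and

$$q<N-1-\frac{2N+1}{\log_2(1/\varepsilon)}.$$

Corollary 3.5 gives a $(k,\varepsilon)$-easy padded system with the following property: whatever test is used, BFGMRES reaches the residual norm $\varepsilon$ within $q$ products with probability less than $1/2$. Staircase GMRES $\varepsilon$-solves the same system with at most $(k+1)(k+4)/2$ products.

Thus introducing one random vector at every stage matches every tailored $k$-product method at a cost of $k^2/2+O(k)$ products, and no transpose-free method has an asymptotically better guarantee of this kind.

## REFERENCES

[1] A. H. BAKER, J. M. DENNIS, AND E. R. JESSUP, *On improving linear solver performance: A block variant of GMRES*, SIAM J. Sci. Comput., 27 (2006), pp. 1608–1626.

[2] P. N. BROWN AND H. F. WALKER, *GMRES on (nearly) singular systems*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

[3] C. CHEN, E. N. W. EPPERLY, M. W. MAHONEY, R. A. MEYER, AND J. URSCHEL, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

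[4] S. CHEWI, J. DE DIOS PONT, J. LI, C. LU, AND S. NARAYANAN, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024), article 29.

[5] A. W. CHOU, *On the optimality of Krylov information*, J. Complexity, 3 (1987), pp. 26–40.

[6] S. DASGUPTA AND A. GUPTA, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003), pp. 60–65.

[7] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] M. DEREZIŃSKI, M. W. MAHONEY, R. A. MEYER, AND C. MUSCO, *From smoothed analysis to backward error: The power of adaptive perturbations*, arXiv:2611.18545, 2026.

[9] D. HALIKIAS, M. E. HOCHSTENBACH, AND A. TOWNSEND, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[10] P. R. HALMOS AND J. E. MCLAUGHLIN, *Partial isometries*, Pacific J. Math., 13 (1963), pp. 585–596.

[11] A. S. NEMIROVSKY, *On optimality of Krylov's information when solving linear operator equations*, J. Complexity, 7 (1991), pp. 121–130.

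[12] L. REICHEL AND Q. YE, *Breakdown-free GMRES for singular systems*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1001–1021.

[13] Y. SAAD AND M. H. SCHULTZ, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[14] O. SHAMIR, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[15] J. F. TRAUB AND H. WOŹNIAKOWSKI, *On the optimal solution of large linear systems*, J. ACM, 31 (1984), pp. 545–559.

[16] Q. YE, *A breakdown-free variation of the nonsymmetric Lanczos algorithm*, Math. Comp., 62 (1994), pp. 179–207.
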